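# Replica Placement for Several Objects in Tree Networks with QoS and Bandwidth Constraints and the Closest Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study replica placement in a tree under the *Closest* policy when any number of objects share the servers and the links. Feasibility is NP-hard, so we ask by what factor a polynomial algorithm must enlarge the server capacities. For fixed ε > 0, and on every feasible instance of size N, our algorithms meet all QoS bounds exactly, exceed bandwidths by a factor of at most 1+ε, and pay a constant times the optimal cost.

With identical processing capacities and no storage limits, a constant enlargement suffices, and the algorithm is deterministic. With storage limits alone, a randomized algorithm achieves O(log log N); this order is NP-hard to improve when nodes may be forbidden to host some objects. With arbitrary processing capacities, a randomized algorithm achieves O(log N / log log N); this order is optimal unless NP has algorithms running in time n^{O(log log n)}.

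**Key-words:** Replica placement, tree networks, several objects, *Closest* policy, quality of service, bandwidth constraints, approximation.

## 1 Introduction

This paper considers the placement of replicas of many objects in a fixed distribution tree. The leaves are clients, and each of them requests an object at a known rate. Under the *Closest* policy, requests climb towards the root and stop at the first replica of their object. This replica must lie within the client's range, which expresses its Quality of Service (QoS). All objects share the bandwidth of the links and the capacities of the servers. The goal is a placement of minimum cost.

Sharing changes the nature of the problem. With two nodes and one client per object, feasibility is already 2-Partition. We therefore allow the algorithm larger servers than those of the optimal solution, and ask how much larger they must be. The usual remedy of opening additional replicas is unsafe here: a new replica attracts *every* request for its object that passes by, and may overload a node that other objects need.

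Exact algorithms are known when objects do not compete. Cidon et al. [9] treat several objects without server capacities. For one object and identical servers, Liu et al. [16] minimize the number of replicas under QoS constraints, and Rehn-Sonigo [21] adds bandwidth constraints. Benoit, Rehn and Robert formulate the extension to several objects [7, Section 8.1]. The later approximation algorithms [6, 2, 1] concern one object, and they let a client pass a replica without using it.

Work on caching considers many objects and storage limits, but optimizes an aggregate. Korupolu et al. [14] and Baev et al. [3] minimize the total access cost when a client may use any cache. Poularakis and Tassiulas [18] route requests upwards, as we do, and maximize the number of requests served. We know of no earlier guarantee for several objects that share capacities under *Closest* with individual QoS bounds. The general tool available, randomized rounding [19], loses a factor O(log N / log log N).

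Our first contribution is the algorithm **Spliced Replica Placement** (*SRP*). It handles the platforms of [21] with any number of objects and loses only constant factors, whatever the depth and degree of the tree. Our second contribution determines the effect of storage limits and of heterogeneity. In the table, ε is fixed, QoS is exact, bandwidth is exceeded by a factor of at most 1+ε, and the cost is O(OPT).

| Processing capacities | Storage limits | Enlargement achieved | Lower bound |
|---|---|---|---|
| identical | no | O(1), Theorem 1 | |
| unlimited | yes | O(log log N), Theorem 3 | Ω(log log N), Theorem 4 |
| arbitrary | yes or no | O(log N / log log N), Theorem 2 | Ω(log N / log log N), Theorem 5(a) |
| identical | yes | O(log N / log log N), Theorem 2 | (log N)^{Ω(1)}, Theorem 5(b) |

Theorems 2 and 3 use randomization. Theorem 4 is an NP-hardness result, while Theorem 5 uses quasi-polynomial reductions. Theorems 4 and 5(b) use hosting restrictions, that is, infinite costs for some pairs of an object and a node.

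*SRP* rests on a property of *Closest*: no request crosses a replica of its object, so different placements can be spliced together at a replica. This turns a fractional solution into independent local decisions, each involving a bounded amount of traffic.

We also borrow several ideas. The treatment of bandwidth is a form of filtering [15], and the last phase of *SRP* is the rounding of [4, 13]. Lemma 6 adapts the weighted sampling, and the induction over subsets, of Gao et al. [11]. They prove a doubly exponential bound for two items per round and a bound exp(−Θ(m³)) for arbitrary rounds; we need the former type of bound for arbitrary rounds. The halving strategy in Section 5.2 is familiar from cup games (see [5]). Lemma 7 is a standard argument in the style of [10]. Encoding cliques as resources, as in Section 5.3, comes from vector scheduling [8, 22].

Section 2 gives the notations. Section 3 presents *SRP*, and Section 4 treats storage limits. Section 5 proves the lower bounds, and Section 6 concludes.

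## 2 Notations

The tree has a root r, a set 𝒞 of clients, which are leaves, and a set 𝒩 of nodes. There are K objects, and N = |𝒞| + |𝒩| + K.

A client c issues w_c requests per time unit for a single object. It must be served by one of the first q(c) nodes on its path to the root. A link l has bandwidth BW(l). A node v has a processing capacity W_v > 0 and a storage capacity S_v, and W_max is the largest W_v. Object k has size s_k > 0. A replica of k on v costs cost(k,v) ≥ 0, and an infinite cost means that v may not host k. Numbers are written in binary. An absent limit is represented by a number too large to matter.

A *placement* gives a set R_k ⊆ 𝒩 for each object k. A client of k is served by the first node of R_k on its path. We write load(v,R_k) for the number of requests for k served by v, and flow(l,R_k) for the number that cross l.

A placement is *(α,β)-feasible* if its cost $\sum_k\sum_{v\in R_k}\mathrm{cost}(k,v)$ is finite, every client is served within its range, and for all v and l,

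$$\sum_k \mathrm{load}(v,R_k)\le \alpha W_v,\qquad \sum_{k:\,v\in R_k}s_k\le \alpha S_v,\qquad \sum_k \mathrm{flow}(l,R_k)\le\beta\,\mathrm{BW}(l).\tag{1}$$

*Feasible* means (1,1)-feasible, and OPT is the least cost of a feasible placement. The problem of [21] is the case of one object, unit costs, equal W_v and no storage limits.

Throughout, ε ∈ (0,1] is rational and δ = ε/6.

## 3 Spliced Replica Placement Algorithm (*SRP*)

*SRP* has three phases. The first computes a distribution over replica sets for each object. The second cuts the tree into blocks and gives each block a list of options. The third chooses one option per block.

### 3.1 Phase 1: Computation of a fractional placement

A set R ⊆ 𝒩 is *admissible* for object k if it serves all clients of k within their ranges, and every v ∈ R satisfies

$$\mathrm{cost}(k,v)<\infty,\qquad s_k\le S_v,\qquad \sum_{c\text{ served by }v}\lfloor Nw_c/W_v\rfloor\le N .$$

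The sets of a feasible placement are admissible. Conversely, an admissible set satisfies

$$\mathrm{load}(v,R)\le 2W_v .\tag{2}$$

We look for a probability distribution $(x_{k,R})_R$ over the admissible sets of each object k. The inequalities (1), with α = β = 1, must hold in expectation, and the expected cost is minimized. This is a linear program.

**Lemma 1.** *On a feasible instance, this program has value at most OPT. An optimal solution with polynomially many nonzero variables can be found in polynomial time.*

*Proof.* An optimal placement is a solution. The program has polynomially many rows, so by the ellipsoid method [12] it suffices to separate its dual. This amounts to finding, for one object, an admissible set of least price. There is a price for each replica, and a price for each client that depends only on its server.

We use bottom-up dynamic programming. Let v be a client or a node, let u be a proper ancestor of v or the symbol "none", and let 0 ≤ f ≤ N. Define F(v,u,f) as the least price of the replicas and clients in the subtree of v, under two conditions: u is the first replica strictly above v, and the clients of this subtree served by u have total rounded weight $\sum\lfloor Nw_c/W_u\rfloor=f$.

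For a client the value is immediate. For a node v without a replica, we combine the children's tables for u by (min,+) convolution. If v receives a replica, we combine their tables for v, accept any total up to N, add the price of v, and set f = 0. The answer is F(r, none, 0). ∎

### 3.2 Phase 2: Top down construction of blocks and options

This phase treats each object separately. Fix one, and let R be a random set with the distribution (x_R) found in Phase 1. "Client" now means a client of this object. Put y(v) = Pr[v ∈ R], and call v *heavy* if y(v) ≥ δ.

**Blocks.** We visit the nodes from the root downwards. A node v is the *head* of a new block if it is the root, if it is heavy, or if its parent is terminal. Otherwise it joins the block of its parent. Let P(v) be the set of nodes from v up to the head of its block, both included, and put

$$p(v)=\Pr[R\cap P(v)\ne\emptyset],\qquad p^-(v)=\Pr[R\cap (P(v)\setminus\{v\})\ne\emptyset].$$

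The node v is *terminal* if p(v) ≥ δ.

By construction, p⁻(v) < δ for every v. A heavy node is terminal and forms a block by itself. Any other node has p(v) < 2δ.

A *barrier* is a set of nodes that meets P(v) for every terminal v.

We give each client c an initial segment Q_c of its path. Let v be its parent.

- If v is terminal, then Q_c = P(v).
- Otherwise p(v) < δ. The head of the block of v is then not heavy. It is not the root either, because R always serves c. Its parent u is therefore terminal, and we put Q_c = P(v) ∪ P(u).

Every barrier meets every Q_c.

**Lemma 2.** *Under R, the requests of c reach the last node of Q_c with probability greater than 1 − 3δ. If a set R′ meets every Q_c, then it serves all clients within their ranges, and flow(l,R′) ≤ (1+ε) E[flow(l,R)] for every link l.*

*Proof.* Let u be terminal. The set P(u) without its head is empty if u is heavy, and it meets R with probability less than 2δ otherwise. In the second case of the definition of Q_c, the set P(v) adds less than δ. This proves the first claim.

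In particular, some admissible set serves c at or above the last node of Q_c, so all of Q_c is within range. If c crosses l under R′, then it crosses l under R with probability greater than 1 − 3δ = 1 − ε/2 ≥ 1/(1+ε). Summing over the clients gives the bound on the flow. ∎

**Options.** For a node z, let E_z be the event that z is the highest node of R in P(z). Its probability is the length of the interval I_z = (p⁻(z), p(z)]. We divide I_z into subintervals, one of length x_R for each set R in the support that satisfies E_z.

An option of a block B is given by a threshold θ ∈ (0,δ]. It selects the nodes

$$Z_B(\theta)=\{z\in B:\ \theta\in I_z\}.$$

To each selected z it attaches the set R_z whose subinterval of I_z contains θ. Note that z ∈ R_z.

The intervals I_z with z ∈ P(v) partition (0,p(v)]. Hence Z_B(θ) has at most one node on any upward path, and it meets P(v) for each terminal v ∈ B.

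**Splicing.** Suppose that each block B has received an arbitrary threshold θ_B. Then $Z=\bigcup_B Z_B(\theta_B)$ is a barrier. For a client c, let z(c) ∈ Q_c be the first node of Z on its path, and let srv(c) be its server under the set $R_{z(c)}$. This server lies at or below z(c). The *spliced set* is

$$R'=\{\mathrm{srv}(c):\ c\text{ a client}\}.$$

**Lemma 3.** *Under the Closest policy, R′ serves each client c at srv(c). Moreover, R′ meets every Q_c, and load(v,R′) ≤ 2W_v for every v.*

*Proof.* For any client c′, the node z(c′) is the first node of Z at or above srv(c′). Suppose that srv(c′) lies on the path of c, strictly below srv(c). Then z(c′) = z(c). So srv(c′) belongs to $R_{z(c)}$, which contradicts the definition of srv(c).

Next, srv(c) ∈ Q_c because it lies at or below z(c). Finally, all clients served by v have the same z(c) = z, and v also serves them under the admissible set R_z. Now apply (2). ∎

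### 3.3 Example of Phase 2

Take a chain of nodes 0, 1, …, 24 with root 0, and attach a client with one request to each. Node 4 has a further child u, which has a client with 10 requests. Ranges are unlimited and all processing capacities are 22. Suppose that Phase 1 gives probability 1/12 to each set R^j = {0, j, j+12} for j = 1, …, 12, except that R⁴ also contains u.

With δ = 1/6, the blocks are {0}, {1,2}, {3,4}, …, {23,24} and {u}. The client of u has Q_c = {u,4,3}. The block {3,4} has two options: node 3 with the set R³, and node 4 with the set R⁴.

Under the second option, u receives a replica whatever its own block decides. So node 4 never serves the 10 requests, just as in the fractional solution. Opening node 4 without looking at R⁴ would lose this protection.

### 3.4 Phase 3: Choice of the options

We first charge each option for the resources that it may use. For a block B, let 𝒞_B be the set of clients c such that Q_c meets B. Let B⁺ be the union of B and of the blocks whose head has its parent in B. Each node lies in at most two sets B⁺.

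Suppose that v ∈ B⁺ and that some z ∈ Z_B(θ) lies at or above v. This z is unique, and we define:

- λ_v(B,θ), the number of requests from 𝒞_B that v serves under R_z;
- κ_v(B,θ), equal to 1 if v ∈ R_z and to 0 otherwise.

In all other cases both values are 0.

**Lemma 4.**

1. *For any thresholds, $\mathrm{load}(v,R')\le\sum_B\lambda_v(B,\theta_B)$, and v ∈ R′ implies $\sum_B\kappa_v(B,\theta_B)\ge1$.*
2. *Every option satisfies $\sum_v\lambda_v(B,\theta)\le4W_{\max}$.*
3. *For θ uniform in (0,δ],*

$$\sum_B \mathbb E\,\lambda_v(B,\theta)\le\frac2\delta\,\mathbb E\,\mathrm{load}(v,R),\qquad \sum_B \mathbb E\,\kappa_v(B,\theta)\le\frac2\delta\,y(v).$$

*Proof.* 1. Let B be the block of z(c). Since z(c) ∈ Q_c, we have c ∈ 𝒞_B, and the path of c up to z(c) lies in B⁺. So both c and its server are charged to B.

2\. An option charges each client of 𝒞_B at most once. If c ∈ 𝒞_B, then Q_c contains the head of B. By Lemma 2, c reaches this head under R with probability at least 1/2. All requests that reach the head are served by one and the same node, so by (2) their number never exceeds 2W_max. Taking expectations gives $\sum_{c\in\mathcal C_B}w_c\le4W_{\max}$.

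3\. Fix B with v ∈ B⁺, and fix a set R in the support. The nodes of B at or above v form a path that ends at the head. So R satisfies E_z for at most one of them. The probability that R is the set used to define λ_v(B,θ) and κ_v(B,θ) is therefore at most x_R/δ. Sum over R and over the at most two blocks. ∎

Part 2 allows us to use the following form of the rounding theorem of [4, 13].

**Lemma 5.** *Consider finitely many groups of options, with a probability distribution on each group. Each option o has a cost and a nonnegative vector λ(o) whose coordinates sum to at most Δ. In polynomial time one can choose one option per group so that the total cost is at most its expectation, and each coordinate of the total vector exceeds its expectation by at most Δ.*

*Proof.* Minimize the cost over variables ξ_o ≥ 0 that sum to 1 in each group, with each coordinate bounded by its expectation. Take an optimal vertex, and permanently fix the variables equal to 0 or 1.

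Suppose that f > 0 fractional variables remain, in g groups. Then f > g. Since the solution is a vertex, at least f − g coordinate constraints are still present. Moreover,

$$\sum_v\ \sum_{o\text{ fractional}}\lambda_v(o)(1-\xi_o)\le\Delta(f-g).$$

So the inner sum is at most Δ for one of these constraints. Whatever is decided later, that constraint is exceeded by at most Δ. Delete it and repeat. The optimal cost never increases, and the process ends with an integral solution. ∎

Phase 3 applies Lemma 5 to all objects together. There is one group for each object k and each of its blocks B, with the distribution given by a uniform threshold. An option has the vector (λ_v(B,θ))_v and the cost $\sum_v\mathrm{cost}(k,v)\,\kappa_v(B,\theta)$. *SRP* returns the spliced sets.

### 3.5 Complexity

Phase 1 is polynomial by Lemma 1. The option of a block changes only when θ crosses an endpoint of a subinterval, so each block has polynomially many distinct options. Phase 3 solves at most N+1 linear programs of polynomial size.

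### 3.6 Guarantees

**Theorem 1.** *On a feasible instance without storage limits, SRP finds in deterministic polynomial time a placement of cost at most (12/ε) OPT. This placement meets all QoS bounds, sends at most (1+ε) BW(l) requests through each link l, and loads each node v with at most (12/ε) W_v + 4 W_max requests. If the processing capacities are identical, it is (16/ε, 1+ε)-feasible.*

*Proof.* QoS and bandwidth follow from Lemmas 2 and 3, summed over the objects. By Lemma 1 and Lemma 4(3), the expected charged cost is at most (2/δ) OPT, and the expected charged load of v is at most (2/δ) W_v. By Lemma 4(2), Lemma 5 applies with Δ = 4W_max. Lemma 4(1) transfers the resulting bounds to the spliced sets, and 2/δ = 12/ε. ∎

On general platforms, we replace Phase 3 by a random choice.

**Theorem 2.** *On any feasible instance, a randomized polynomial algorithm finds, with probability at least 1/2, an (O(ε⁻¹ log N / log log N), 1+ε)-feasible placement of cost at most (48/ε) OPT.*

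*Proof.* Draw all thresholds uniformly and independently. QoS and bandwidth hold as before.

Divide the load of v by W_v, and its used storage by S_v. Each quotient is a sum of independent contributions, one per object. These lie in [0,2] by Lemma 3 and admissibility. By Lemma 4, each sum has mean at most μ = 12/ε.

The Chernoff bound shows that such a sum exceeds τμ with probability at most $(e/\tau)^{\tau\mu/2}$. For a suitable τ = O(log N / log log N), this is at most 1/(8N), and there are at most 2N sums. By Markov's inequality, the cost exceeds its bound with probability at most 1/4. ∎

## 4 Storage Limits

We now suppose that processing capacities are unlimited. By Lemma 2, it suffices to place each object on a barrier. Lemma 5 no longer helps, because one option may use storage on many nodes. Instead, we build all barriers together from the root downwards, giving priority to the objects that have waited longest.

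### 4.1 Selection rule

Consider a set of items and a fixed sequence of rounds. A round gives each item i a mass ξ_i ≥ 0, with Σξ_i ≤ 1. Let m_i be the mass that i has received in earlier rounds, and let U be the set of items not yet selected.

Put u(m) = 1.1^m − 1. Fix a rational weight g_i, depending only on m_i, with

$$\tfrac12e^{u(m_i)/2}\le g_i\le e^{u(m_i)/2}.$$

The round selects item i ∈ U with probability $\xi_ig_i/(1+\sum_{j\in U}\xi_jg_j)$. With the remaining probability it selects nothing.

**Lemma 6.** *After any number of rounds, every set A of items satisfies*

$$\Pr[A\subseteq U]\le\exp\Big(-\sum_{i\in A}u(m_i)\Big).$$

*The next round selects i with probability at most $\xi_ie^{-m_i/22}$.*

*Proof.* We use induction over the rounds. The inequality is trivial at the start. Let Π be its right-hand side before a round, and put

$$a=\sum_{i\in A}\xi_ig_i,\qquad Y=\sum_{j\in U\setminus A}\xi_jg_j .$$

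The induction hypothesis for the sets A ∪ {j} gives

$$\mathbb E[Y\,\mathbf 1_{A\subseteq U}]\le\Pi\sum_{j\notin A}\xi_jg_je^{-u(m_j)}\le\Pi .$$

Given U ⊇ A, no item of A is selected with probability (1+Y)/(1+Y+a). This function of Y is concave, so it is at most its tangent at Y = 1, namely (4+a+aY)/(2+a)². After the round we therefore have

$$\Pr[A\subseteq U]\le\Pi\,\frac{4+2a}{(2+a)^2}=\frac{\Pi}{1+a/2}.$$

Put h_i = (1+u(m_i))/10. Since ξ_i ≤ 1, we have u(m_i+ξ_i) − u(m_i) ≤ ξ_i h_i. The function $u\mapsto\ln(1+e^{u/2}/4)$ is convex. At 0 its value exceeds 1/10 and its slope is 1/10. Hence $e^{h_i}\le1+g_i/2$, and Jensen's inequality gives

$$\exp\Big(\sum_{i\in A}\xi_ih_i\Big)\le1+\sum_{i\in A}\xi_i(e^{h_i}-1)\le1+a/2 .$$

This completes the induction.

Finally, i is selected with probability at most $\xi_ig_i\Pr[i\in U]\le\xi_ie^{-u(m_i)/2}$, and u(m) ≥ m/11. ∎

### 4.2 Top down replica placement

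We run Phase 1 and construct the blocks of each object. Let M = O(log log N) be the least integer with u(M) ≥ ln(4N²).

The items are the pairs (k,B), where B is a block of object k. Each item draws an offset φ uniformly from {0, …, M−1}. For v ∈ B, let J_v be the interval I_v ∩ (0,δ], scaled by the factor 2M/δ. Writing y_k for the function y of object k, we have

$$|J_v|\le 2M\,y_k(v)/\delta .\tag{3}$$

The *mass of the item at v* is the length of J_v ∩ (φ,∞). It is zero outside B. A positive mass implies y_k(v) > 0, so v may host k and s_k ≤ S_v.

The root starts with U equal to the set of all items. Every other node starts with a copy of the set U left by its parent. A node v proceeds as follows.

1. It sorts the items of positive mass into classes. Class j ≥ 0 contains those with $2^{-j-1}S_v<s_k\le2^{-j}S_v$.
2. For a nonempty class of total mass X_j, it runs ⌈X_j⌉ rounds. The mass of each item is divided equally among them.
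3. Whenever an item (k,B) is selected, it places a replica of k on v.

There are polynomially many rounds. No item accumulates a mass above 2M, so the weights need only O(log² N) bits.

### 4.3 Guarantees

**Theorem 3.** *On a feasible instance without processing limits, this algorithm finds, with probability at least 1/2, an (O(ε⁻¹ log log N), 1+ε)-feasible placement of cost O(OPT/ε). Sizes, storage capacities and costs are arbitrary.*

*Proof.* Each round places at most one replica. By (3) and the storage constraint of Phase 1, node v stores at most

$$\sum_j(X_j+1)2^{-j}S_v\le 2\sum_ks_k\frac{2My_k(v)}{\delta}+2S_v\le\Big(\frac{4M}\delta+2\Big)S_v .$$

Fix the offsets. Along any path from the root, the algorithm is exactly the process of Section 4.1. If v is terminal for k, the intervals J along P(v) cover (0,2M]. The corresponding item thus receives a mass of at least M on P(v). By Lemma 6, it stays unselected with probability at most 1/(4N²). So with probability at least 3/4, every object is placed on a barrier, and Lemma 2 gives QoS and bandwidth.

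For the cost, note that $\xi e^{-m/22}\le\int_m^{m+\xi}e^{-(\tau-1)/22}\,d\tau$ when ξ ≤ 1. By Lemma 6, the probability that v receives k is therefore at most

$$\frac1M\sum_{\varphi}\int_{J_v\cap(\varphi,\infty)}e^{-(\tau-\varphi-1)/22}\,d\tau\ \le\ \frac{|J_v|}{M}\cdot\frac{e^{1/22}}{1-e^{-1/22}}\ \le\ \frac{48\,y_k(v)}{\delta}.$$

By Markov's inequality, the cost is at most (192/δ) OPT with probability at least 3/4. ∎

## 5 Optimality

The *α-gap problem* asks to distinguish feasible instances from instances with no (α,∞)-feasible placement. An algorithm that enlarges the servers by a factor α solves this problem, whatever cost and bandwidth it uses. Our lower bounds are stated for the gap problem. They therefore also apply to randomized algorithms, under the corresponding assumptions on randomized time.

### 5.1 Terminology

A *Label Cover* instance is a bipartite multigraph in which each edge e carries a map π_e from a left alphabet Σ to a right alphabet. A labeling of the vertices satisfies e if π_e sends the left label to the right label. The *value* is the largest fraction of edges that a labeling satisfies.

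We use two reductions from 3SAT formulas of size n (see also [22, Theorems 2.7 and 2.8]). Both produce value 1 from a satisfiable formula, and value at most η otherwise.

- **(LC1)** [20, 10]. The reduction takes time $n^{O(\log(1/\eta))}$. There are no parallel edges, and |Σ| and the right degrees are at most poly(1/η).
- **(LC2)** [17]. There is a constant c₀ > 0 such that, for $2\le1/\eta\le(\log n)^{c_0}$, the reduction takes polynomial time. Both log |Σ| and the right degrees are at most poly(1/η).

An *h-star* is a sequence of edges e_1, …, e_h with a common right endpoint. We denote their left endpoints by a_1, …, a_h. A *random h-star* is obtained by drawing a right vertex in proportion to its degree, and then h independent uniform edges at this vertex.

Given lists L(a) ⊆ Σ for the left vertices, a star is *separated* if the sets $\pi_{e_i}(L(a_i))$ are pairwise disjoint.

**Lemma 7.** *If the value is at most η and all lists have size at most ℓ, a random h-star fails to be separated with probability at most h²ℓ²η.*

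*Proof.* Label each left vertex uniformly from its list. Independently, label each right vertex by drawing an incident edge and projecting a uniform label from the list of its left endpoint. Use an arbitrary label whenever a list is empty.

If two given positions of a random star have intersecting projections with probability p, this labeling satisfies an expected fraction of at least p/ℓ² of the edges. So p ≤ ℓ²η, and a union bound concludes. ∎

### 5.2 Storage limits

**Theorem 4.** *For some constant c > 0, the (c log log N)-gap problem is NP-hard. This holds with unit sizes, costs in {1,∞}, and no processing, QoS or bandwidth constraints.*

In other words, the factor in Theorem 3 has the best possible order for fixed ε. The rest of this subsection proves the theorem.

**Parameters.** Let α ≥ 2 be a power of two, and put

$$d=4\alpha,\qquad b=2^{d+1}d^2,\qquad t=(\alpha+1)db,\qquad \eta=\frac1{2(t+1)^2(\alpha t)^2}.$$

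Take an instance from (LC2), and let D = ⌈(t+1) log₂|Σ|⌉ + 1.

A *type* of a (t+1)-star is a tuple γ ∈ Σ^{t+1} such that all the projections $\pi_{e_i}(\gamma_i)$ are equal. A star has at most 2^D types.

Let 𝔽 be a field whose order is a power of two in [bD, 2bD). Put Ω = 𝔽³ and ν = (α+1)|Ω|. Fix a map ψ from 𝔽 to {1, …, d} whose fibers have equal size. Give the types of a star distinct polynomials f_γ of degree less than D over 𝔽. Each type colors Ω by

$$\chi_\gamma(x,y,z)=\psi\big(y f_\gamma(x)+z\big).$$

For A ⊆ Ω and a color j, let Bad(A,j) be the set of types that give color j to more than 2|A|/d elements of A.

**Lemma 8.** *If |A| ≥ 2^{−d}|Ω|, then |Bad(A,j)| < b.*

*Proof.* For a uniform point (x,y,z) of Ω, put $X_\gamma=\mathbf 1[\chi_\gamma=j]-1/d$. Given x with f_γ(x) ≠ f_{γ′}(x), the colors under γ and γ′ are independent and uniform. Two distinct polynomials agree on a fraction of at most D/|𝔽| ≤ 1/b of the field. So E[X_γ X_{γ′}] ≤ 1/b for γ ≠ γ′.

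Suppose that b types are bad, and let X be the average of their variables. Then E[X²] ≤ 2/b = 2^{−d}d^{−2}. But the mean of X on A exceeds 1/d, so E[X²] > 2^{−d}d^{−2}. This is a contradiction. ∎

**The trunk.** Consider a left vertex a and a sequence (J_0, …, J_α) of pairwise disjoint subsets of Σ, each of size at most t and possibly empty. For every such pair we create (α+1)ν nodes of storage 1.

Each of these nodes comes with α+1 new objects, numbered 0, …, α, and may host only these. Its object number i is added to a *pool* O(a,J_i). All the nodes are chained into one path, the *trunk*, whose top is the root.

**The branches.** Below the trunk we attach nodes for every (t+1)-star. They record all possible sequences of choices in the following procedure.

The procedure has runs ρ = 0, …, α. It maintains a set H_ρ of types of the star, starting from H_0 = ∅. We write H[i] = {γ_i : γ ∈ H}. Run ρ makes three kinds of choices.

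1. It chooses a position i of the star, and an injection of Ω into the pool O(a_i, H_ρ[i]) that avoids the images used in earlier runs. For this run, Ω is identified with its image, and A_1 = Ω.
2. It chooses successively A_2 ⊃ A_3 ⊃ … ⊃ A_{d+1}, where each A_{j+1} consists of half of A_j.
3. It chooses an object o_ρ ∈ A_{d+1}.

The halvings are possible because |Ω| is a power of two greater than 2^d. The run ends by setting

$$H_{\rho+1}=H_\rho\cup\bigcup_{j=1}^d\mathrm{Bad}(A_j,j).$$

By Lemma 8, every H_ρ has at most t elements.

We create one node for each partial sequence of choices that ends by determining a set A_j with j ≤ d. This node has storage 2|A_j|/d and may host only the objects of A_j.

We also create a *final node* for each complete sequence. It has storage 1 and may host only o_0, …, o_α. It has α+1 clients, one for each of these objects.

The parent of a node is the node of its longest proper prefix that has a node. If there is none, the parent is the bottom of the trunk.

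**Value 1 implies feasibility.** Let σ be a labeling that satisfies all edges. A trunk node created for a and (J_0, …, J_α) hosts its object number i if σ(a) ∈ J_i. There is at most one such i. Thus the trunk hosts all of O(a,J) whenever σ(a) ∈ J.

For a star, the tuple γ = (σ(a_i))_i is a type. The node of a set A_j hosts the elements of A_j that have color j under χ_γ, unless γ ∈ Bad(A_j,j), in which case it hosts nothing. Its capacity is respected.

Now consider a final node and a run ρ of its sequence.

- If γ ∈ H_ρ, then o_ρ is hosted in the trunk.
- If γ ∉ H_{ρ+1}, then o_ρ is hosted by the node of A_j in this run, where j = χ_γ(o_ρ).

The sets H_ρ increase, so at most one run falls in neither case. The final node hosts the object of that run. All clients are served.

**Value at most η excludes enlargement α.** Suppose that an (α,∞)-feasible placement exists. Call an object *free* if the trunk does not host it. Call a set J ⊆ Σ of size at most t *exhausted for a* if O(a,J) has fewer than ν free objects.

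Each trunk node leaves one of its objects free. There are (α+1)ν nodes for a and (J_0, …, J_α), so some J_i is not exhausted. Hence the empty set is not exhausted, and no α+1 exhausted sets are pairwise disjoint.

Let L(a) be the union of a maximal family of pairwise disjoint sets exhausted for a. Then |L(a)| ≤ αt, and L(a) meets every set exhausted for a. By Lemma 7, there is a separated (t+1)-star. We descend through its nodes.

A type γ of this star has γ_i ∈ L(a_i) for at most one position i. Since |H_ρ| ≤ t, some position i satisfies H_ρ[i] ∩ L(a_i) = ∅. The set H_ρ[i] is then not exhausted. So run ρ can choose |Ω| free objects that no earlier run has used.

The node of A_j hosts at most α · 2|A_j|/d = |A_j|/2 objects. We choose A_{j+1} among the others.

We reach a final node whose α+1 objects are distinct. The object o_ρ is not hosted in the trunk, nor by the nodes of run ρ on our path. The nodes of the other runs on this path may not host it. So the final node must host all α+1 objects, which is a contradiction.

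**Size.** The quantities t, 1/η, log |Σ|, |Ω| and the right degrees are all $2^{O(\alpha)}$. Hence the number of trunk nodes per left vertex, the number of stars per right vertex, and the number of sequences per star are all $2^{2^{O(\alpha)}}$.

Let α be the largest power of two below (log log n)/C, for a sufficiently large constant C. Then (LC2) applies, the construction takes polynomial time, and α = Ω(log log N). This proves Theorem 4. ∎

### 5.3 Processing capacities

**Theorem 5.** *There is a constant c > 0 such that the following statements hold.*

*(a) Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$, no polynomial algorithm solves the (c log N / log log N)-gap problem with arbitrary processing capacities. This holds with unit costs and without storage or bandwidth limits.*

*(b) Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{(\log n)^{O(1)}})$, no polynomial algorithm solves the (log N)^c-gap problem with identical processing capacities, storage limits, unit sizes and costs in {1,∞}.*

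We first derive an assignment problem from Label Cover. Put

$$\alpha=\lceil\log_2n\rceil,\qquad h=2\alpha(\alpha+1),\qquad \eta=1/(4h^2\alpha^3).$$

Take an instance from (LC1), and identify Σ with the integers modulo m = |Σ|.

A *claim* is a pair (a,σ) of a left vertex and a label. A *conflict* is a set of α+1 claims of one of two kinds:

- all its claims have the same vertex;
- its claims are (a_i,σ_i) along an (α+1)-star, and the projections $\pi_{e_i}(\sigma_i)$ are pairwise distinct.

There are machines 1, …, m, and a *job* (a,s) for each left vertex a and each s ∈ Σ. On machine μ, this job makes the claim (a, μ−s). Distinct jobs on one machine make distinct claims.

**Lemma 9.** *If the value is 1, the jobs can be assigned so that at most one claim of each conflict is made on each machine. If the value is at most η, every assignment makes all claims of some conflict on a single machine.*

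*Proof.* Given a satisfying labeling σ, send job (a,s) to machine s + σ(a) modulo m. All claims made agree with σ, and a conflict contains at most one such claim.

Now let the value be at most η, and suppose that no conflict is completed. Let L_μ(a) be the set of labels claimed for a on machine μ. It has at most α elements. Since a has m jobs, this set is nonempty for at least m/α machines.

Fix an h-star and draw μ uniformly. The expected number of positions with a nonempty list is at least h/α = 2(α+1). So at least α+1 positions have a nonempty list with probability at least (α+1)/h = 1/(2α).

For each μ, Lemma 7 shows that a random star fails to be separated with probability at most 1/(4α). Hence for some μ there is a separated star with α+1 nonempty lists. Their vertices are distinct, because there are no parallel edges. One label from each list gives a completed conflict, a contradiction. ∎

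*Proof of Theorem 5(a).* The objects are the jobs. The tree has a path v_1, …, v_m, r, listed from bottom to top. For each machine μ and each conflict C, the node v_μ has a child u_{μ,C}. Each job has the following clients:

- an *anchor* below v_1, with one request and range m;
- for each μ and each conflict C that contains its claim on μ, a client of *level μ* below u_{μ,C}, with Λ^μ requests and unlimited range.

Here Λ = αGm + 1, where G is the total number of clients. The processing capacities are Λ^μ for u_{μ,C}, then GΛ^{μ−1} for v_μ, and GΛ^m for r.

Suppose that the value is 1, and take the assignment of Lemma 9. A job on machine μ gets replicas on v_μ, on the parents of its clients of level μ, and on r. Each u_{μ,C} serves at most one client. The node v_μ serves only anchors and clients of lower levels, and the root serves the rest. The placement is feasible.

Suppose now that the value is at most η, and that an (α,∞)-feasible placement exists. Assign each job to the machine μ such that v_μ serves its anchor. Its clients of level μ must be served by their parents. Otherwise *Closest* would send one of them to v_μ, whereas Λ^μ > αGΛ^{μ−1}. By Lemma 9, some u_{μ,C} then serves α+1 clients, which is a contradiction.

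There are $n^{O(\log\alpha)}\alpha^{O(\alpha)}$ conflicts. So N and the construction time are at most $2^{O(\alpha\log\alpha)}=n^{O(\log\log n)}$, and α = Ω(log N / log log N). ∎

*Proof of Theorem 5(b).* Take Λ^m copies of the objects, of the clients and of the nodes u_{μ,C} above. Every node now has processing capacity W = GΛ^m. The nodes u_{μ,C} have storage 1, and the other nodes have no storage limit.

For each μ, divide the copies into groups of Λ^{m−μ+1}. Each group shares one node v_μ, which may host only the objects of the group. These shared nodes form a path, with μ nondecreasing upwards. The anchors hang from the bottom of this path, and their range covers exactly this path. Above it we put a chain with one node per copy, which plays the role of r for that copy.

If the value is 1, use the previous placement in every copy. A node v_μ has load at most Λ^{m−μ+1} · GΛ^{μ−1} = W. Each u_{μ,C} hosts at most one object. An entire copy issues at most W requests, so all other capacities are respected as well.

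If the value is at most η, consider an (α,∞)-feasible placement. A node v_μ serves at most αW/Λ^μ = αGΛ^{m−μ} clients of level μ. They belong to a fraction of at most αG/Λ < 1/m of the copies in its group. So there is a copy in which, for every μ, no client of level μ is served by that copy's node v_μ.

In this copy, the argument of part (a) finds a node u_{μ,C} that serves clients of α+1 distinct objects. This violates its storage limit.

Since m = poly(α), the size and the construction time are $2^{\mathrm{poly}(\alpha)}$. This is quasi-polynomial in n, and α ≥ (log N)^c for some constant c > 0. ∎

## 6 Conclusion

We have studied the *Closest* policy with QoS and bandwidth constraints when many objects share a tree. On the homogeneous platforms of [21], a constant enlargement of the servers gives exact QoS, bandwidth within 1+ε, and a cost within a constant factor of the optimum. Under the stated complexity assumptions, the enlargement needed is Θ(log log N) with storage limits alone, and Θ(log N / log log N) with heterogeneous processing capacities. Identical processing capacities and storage limits together are much harder than either constraint by itself.

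Our results do not give the exact exponent in Theorem 5(b). They also leave aside the lower bounds for storage when every node may host every object, and the question whether Theorem 1 can hold with no excess of bandwidth.
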